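# LIMITS OF THE MOVING COMPARISON METHOD FOR STRONG CONSISTENCY OF MAXIMUM LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Wang (1985) obtains consistency of approximate maximum likelihood estimators (AMLEs) by comparing each distant parameter $\theta$ with a nonrandom point $\theta_r(\theta)$ near the truth. We determine the reach of this method for identifiable compact families with positive continuous densities and finite continuous Kullback–Leibler divergence. There, Wang's condition is equivalent to an integrability condition on a single observation. It is not necessary for consistency. For every $k$, there is a smooth two-parameter family of decreasing densities, with bounded Fisher information, for which $k$ comparison points suffice and fewer do not. For every sequence $N_n$, there is such a family in which all AMLEs are consistent, but $N_n$ comparison points fail even when chosen after seeing $n-1$ of the $n$ observations. Finally, if the parameter space has no isolated points and comparison with the truth fails, consistency can be destroyed by adding an independent sample from a family that itself satisfies Wang's condition.

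*Key words and phrases.* Maximum likelihood, strong consistency, dominance, counterexample, decreasing density, pooled samples.

## 1. Introduction

The consistency proofs of Wald (1949) and Perlman (1972) show that the true parameter $\theta_0$ eventually has larger likelihood than every point outside a neighborhood $V$ of $\theta_0$. Wang (1985) observed that each such point $\theta$ may have its own competitor $\varphi(\theta)\in V$. In a convex family, a mixture of $\theta$ and $\theta_0$ makes the likelihood ratio bounded. Mixture comparisons are also used by Pfanzagl (1988) and van de Geer (1993); see Chen (2017) for a review. Chafaï and Concordet (2007) replace the mixture by a general map of the parameter space into itself.

Can every consistent case be proved in this way? Theorem 2.1 of Wang (1985) states that her condition is necessary when the parameter space is locally compact and the densities are upper semicontinuous. Its brief proof suggests taking the competitor to be the likelihood maximizer in $V$, which depends on the whole sample. We do not dispute that reading. But her dominance criteria and all her applications use a nonrandom map, and for such maps we show that the necessity statement is false.

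Section 2 characterizes the families to which the method applies, under the continuity assumptions listed there. Section 3 constructs regular two-parameter families, and Section 4 uses them to prove lower bounds on the number of competitors. The conditions with $1,2,3,\dots$ competitors form a strict hierarchy. No universal bound on their number exists, even if it may grow with $n$ and the competitors may depend on all observations but the last. Dimension two is the smallest in which this can happen for regular compact families. Section 5 shows that, unlike Wald's integrability condition, Wang's condition does not survive the pooling of independent experiments.

Narrow likelihood peaks are a classical source of inconsistency; see Bahadur (1958), Ferguson (1982) and Le Cam (1990). Bariletto, Flores and Walker (2025) obtain inconsistency from oscillation, and Ritov (2024) gives an example in which imposing a correct restriction destroys consistency. We borrow the peaks, but repeat them periodically so that the estimator remains consistent. Whether a comparison map exists then depends on the common divisors of the frequencies.

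## 2. A necessary and sufficient condition based on dominance

Let $X_1,X_2,\dots$ be i.i.d. with density $f(\cdot,\theta_0)$ from a family $\{f(\cdot,\theta):\theta\in\Theta\}$. Probabilities and expectations refer to $\theta_0$. We call the family *standard* if the following hold.

**ASSUMPTION 1.** $\Theta$ is a compact metric space, and distinct parameters give distinct distributions.

**ASSUMPTION 2.** For each $x$, the function $f(x,\cdot)$ is positive and continuous.

**ASSUMPTION 3.** For each $\theta_0$, the function $K(\theta)=E\log[f(X_1,\theta_0)/f(X_1,\theta)]$ is finite and continuous.

Write $\ell_n(\theta)=\sum_{i\le n}\log[f(X_i,\theta)/f(X_i,\theta_0)]$. The letter $V$ denotes an open neighborhood of $\theta_0$ other than $\Theta$. Note that $\inf_{\Theta\setminus V}K>0$.

**DEFINITION 2.1.** A sequence $T_n$ is an AMLE if $\sup_\Theta\ell_n-\ell_n(T_n)=o(n)$ almost surely.

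This class contains the exact maximizers and Wang's AMLEs, for which the difference tends to zero. Our conclusions about estimators, both positive and negative, hold for every member of it.

**DEFINITION 2.2.** For $k\ge1$, condition $W_k$ holds at $\theta_0$ if for every $V$ there are maps $\varphi_1,\dots,\varphi_k:\Theta\setminus V\to V$ such that
$$
\Delta_n=\sup_{\theta\notin V}\Big[\ell_n(\theta)-\max_{j\le k}\ell_n(\varphi_j(\theta))\Big]
$$
satisfies $\limsup_n\Delta_n<0$ almost surely. Condition $W_0$ is the same requirement with the single map $\varphi\equiv\theta_0$.

Thus $W_1$ is condition (2.1) of Wang (1985). The *envelope* of the maps is
$$
D(x)=\sup_{\theta\notin V}\min_{j\le k}\log\frac{f(x,\theta)}{f(x,\varphi_j(\theta))}.
$$
The maps need not be measurable. By continuity, both suprema can be taken over a countable dense subset of the graph $\{(\theta,\varphi_1(\theta),\dots,\varphi_k(\theta))\}$, so $D$ and $\Delta_n$ are measurable and finite.

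The first lemma adapts the usual converse to the strong law.

**LEMMA 2.1.** *In a standard family, $ED^+=\infty$ implies $\limsup_n\Delta_n/n=\infty$ almost surely.*

**PROOF.** From the countable subset of the graph, choose measurably a point $(\sigma_0(x),\dots,\sigma_k(x))$ that attains $D(x)$ to within 1. Since $E\ell_1(\theta)^+\le1$, we have $E|\ell_1(\theta)|\le\max K+2$. Markov's inequality and independence therefore give a constant $C$ such that
$$
P\Big(\sum_{j=0}^k|\ell_{n-1}(\sigma_j(X_n))|\le Cn\ \Big|\ X_n\Big)\ge\tfrac12 .
$$
Fix $t>0$. Let $E_n$ be the intersection of the displayed event with $\{D(X_n)>(C+t)n+1\}$. On $E_n$ we have $\Delta_n\ge tn$.

Put $\alpha_n=P(D(X_1)>(C+t)n+1)$ and $\beta_n=P(E_n\mid X_1,\dots,X_{n-1})$. Then $\sum\alpha_n=\infty$, $0\le\beta_n\le\alpha_n$ and $E\beta_n\ge\alpha_n/2$. The ratios $\sum_{n\le N}\beta_n/\sum_{n\le N}\alpha_n$ lie in $[0,1]$ and have mean at least $1/2$, so they cannot tend to zero almost surely. Hence $\sum\beta_n=\infty$ with positive probability.

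By Lévy's conditional Borel–Cantelli lemma, $\limsup\Delta_n/n\ge t$ with positive probability. By the Hewitt–Savage law this probability is one. □

**THEOREM 2.1.** *In a standard family the following are equivalent at each $\theta_0$.*

(a) *$W_1$ holds.*

(b) *For every $V$, some map $\varphi:\Theta\setminus V\to V$ has $ED^+<\infty$.*

(c) *For every $V$, there are a map $\varphi:\Theta\setminus V\to V$ and finitely many integrable functions of negative mean such that each $\log[f(\cdot,\theta)/f(\cdot,\varphi(\theta))]$, $\theta\notin V$, lies below one of them.*

(d) *$W_1$ holds when the maps may take values anywhere in $\Theta$.*

*They imply that every AMLE is strongly consistent at $\theta_0$. Moreover, $W_0$ is equivalent to* (b) *with $\varphi\equiv\theta_0$.*

**PROOF.** Lemma 2.1 shows that (a) implies (b). By the strong law, (c) gives $\limsup\Delta_n/n<0$, and hence both (a) and consistency.

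Assume (b), and let $c=\inf_{\Theta\setminus V}K$. Apply (b) to a neighborhood $V'\subset V$ on which $K<c/2$. Let $\Gamma$ be the closure of $\{(\theta,\varphi(\theta)):\theta\notin V\}$. For each $(\theta,\theta')\in\Gamma$, the function $\log[f(\cdot,\theta)/f(\cdot,\theta')]$ is at most $D$ and has mean $K(\theta')-K(\theta)\le-c/2$. Its suprema over shrinking neighborhoods in $\Gamma$ decrease to it, so they eventually have negative mean. Finitely many such neighborhoods cover $\Gamma$, which proves (c). With $\varphi\equiv\theta_0$, these arguments also prove the last assertion.

Clearly (a) implies (d). Assume (d), and define $\Gamma$ from the map it supplies. For $(\theta,\theta')\in\Gamma$, the random walk $\ell_n(\theta)-\ell_n(\theta')$ is at most $\Delta_n$, so its limit superior is negative. An integrable random walk with nonnegative mean cannot have this property. Thus $K(\theta')<K(\theta)$ on $\Gamma$, and by compactness the difference is bounded away from zero.

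Iteration of $\varphi$ therefore carries each $\theta\notin V$ into $V$ in finitely many steps. Let $\psi(\theta)$ be the first iterate in $V$. Whenever $\Delta_n<0$, telescoping gives $\ell_n(\theta)-\ell_n(\psi(\theta))\le\Delta_n$ for all $\theta\notin V$. This proves (a). □

**REMARK.** The step from (b) to (c) is Wald's covering argument, and (c) is a one-sided bracketing condition of the kind studied by Dudley (1998). Converse results for comparison with $\theta_0$ go back to Perlman (1972). Part (d) shows that general self-maps, as used by Chafaï and Concordet (2007), reach no further than Wang's maps in standard families.

## 3. Some regular families

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, with Haar probability $\lambda$, and let $|t|$ be the distance from $t$ to $\mathbb Z^2$ in the maximum norm. For each positive integer $q$, the map $t\mapsto qt$ preserves $\lambda$.

**DEFINITION 3.1.** A standard family indexed by a compact interval, a circle or $\mathbb T$ is *regular* if each $f(x,\cdot)$ is infinitely differentiable, $\theta\mapsto f(\cdot,\theta)^{1/2}$ is continuously differentiable in $L^2$, and the Fisher information is nonsingular.

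The one-dimensional case is classical; compare Le Cam (1970) and Ibragimov and Has'minskii (1981).

**LEMMA 3.1.** *A regular family on an interval or a circle satisfies $W_0$ everywhere.*

**PROOF.** We have $\sup_\theta f(\cdot,\theta)^{1/2}\le f(\cdot,\theta_0)^{1/2}+\int_\Theta|\partial_\theta f^{1/2}|\,d\theta$. The right side is in $L^2$ by Minkowski's inequality. Hence $E\sup_\theta e^{\ell_1(\theta)}<\infty$, and Theorem 2.1 applies. □

In two dimensions points have zero capacity, so a high peak can carry very little information.

**LEMMA 3.2.** *Let $A\subset\mathbb T$ be finite and nonempty, and let $h,R,\varepsilon>0$. There is a smooth $G:\mathbb T\to[1,e^h]$ that equals $e^h$ near $A$, equals 1 at distance at least $R/2$ from $A$, and satisfies $\int\|\nabla G\|^2/G\,d\lambda\le\varepsilon$.*

**PROOF.** Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. With the Euclidean norm, put $b(t)=\chi(T^{-1}\log(1/\|t\|))$ and $b(0)=1$. Then $b$ is supported in $\|t\|\le e^{-T}$, and $\int\|\nabla b\|^2=2\pi T^{-1}\int(\chi')^2$. For large $T$, take
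$$
G(t)=\Big[1+(e^{h/2}-1)\sum_{a\in A}b(t-a)\Big]^2. \qquad\square
$$

**The construction.** To each label $m=1,2,\dots$ assign a probability $p_m>0$, a positive integer frequency $q_m$, a height $h_m\ge1$, a finite nonempty set $A_m\subset\mathbb T$, and a radius $R_m>0$. We require $\sum p_m=1$ and
$$
4\,(\#A_m)\,R_m^2\,e^{h_m}\le1/h_m. \tag{3.1}
$$
Let $G_m$ be given by Lemma 3.2 with $\varepsilon=q_m^{-2}$. Then $c_m=\int G_m\,d\lambda$ lies in $[1,2]$. Choose $\rho_m\in(0,R_m/2]$ so that $G_m=e^{h_m}$ within distance $2\rho_m$ of $A_m$. Partition $\mathbb T$ into finitely many square cells of diameter at most $\rho_m$.

Under $\theta\in\mathbb T$, an observation $X=(M,C,Z)$ is generated as follows.

1. Draw the label $M$ from $(p_m)$.
2. Given $M=m$, draw an unobserved $Y\in\mathbb T$ with density $G_m(q_m\theta-y)/c_m$, and record the cell $C$ containing it.
3. Independently draw $Z\in\{0,1,2\}^2$, with independent coordinates. Coordinate $j$ equals $z$ with probability $\frac13[1+\frac12\cos2\pi(\theta^{(j)}-z/3)]$, where $\theta^{(j)}$ is coordinate $j$ of $\theta$.

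Up to a term free of $\theta$, the log likelihood of $X$ has two parts. The part from $Z$ varies by at most $\log9<3$ over $\mathbb T$. The other part is
$$
s(\theta)=\log\Big[\frac1{\lambda(C)}\int_CG_M(q_M\theta-y)\,d\lambda(y)\Big]\in[0,h_M].
$$
It is unchanged when an element of $q_M^{-1}\mathbb Z^2$ is added to $\theta$. For every $y\in C$, and in particular for $y=Y$,
$$
s(\theta)=\begin{cases}h_M&\text{if }\operatorname{dist}(q_M\theta-y,A_M)\le\rho_M,\\ 0&\text{if }\operatorname{dist}(q_M\theta-y,A_M)>R_M.\end{cases} \tag{3.2}
$$
Given $M=m$, the density of $Y$ lies between $1/2$ and $e^{h_m}$. Hence, by (3.1), for all $t\in\mathbb T$,
$$
P(\operatorname{dist}(t-Y,A_m)\le R_m\mid M=m)\le1/h_m. \tag{3.3}
$$
We write $s_i$ for the function $s$ belonging to $X_i$.

**LEMMA 3.3.** *The family just constructed is regular. It can be realized, with the same likelihood ratios, as a regular family of decreasing densities on $[0,\infty)$.*

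**PROOF.** All outcome probabilities are positive and smooth. The variable $Z$ alone identifies $\theta$ and has nonsingular information. By (3.2) and (3.3), $E[s(\theta)\mid M]\le1$, so dominated convergence over the labels gives Assumption 3.

By the Cauchy–Schwarz inequality, the information in $C$ given $M=m$ has trace at most $q_m^2\int\|\nabla G_m\|^2/G_m\le1$. The square roots of the probabilities with label $m$ thus form a smooth finite vector whose derivative has squared norm $O(p_m)$, uniformly in $\theta$. These vectors are orthogonal for different $m$. Their sum and its derivative converge uniformly in $L^2$, which proves regularity.

Finally, number the outcomes $x=1,2,\dots$. Choose lengths $w_x\ge1$ with $w_{x+1}\ge w_x\max_\theta[f(x+1,\theta)/f(x,\theta)]$. The density equal to $f(x,\theta)/w_x$ on consecutive intervals of lengths $w_x$ is nonincreasing. This change preserves likelihood ratios and Hellinger distances. □

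**THEOREM 3.1.** *Let $A_m=\{0\}$, and let $p_m,q_m,h_m$ be given with $q_m\to\infty$. For all sufficiently small radii $R_m$, there are integers $m_n\to\infty$ such that the following holds under every $\theta_0$. Almost surely,*
$$
\ell_n(\theta)=C_n-nK(\theta)+H_n(\theta)+o(n)\quad\text{uniformly in }\theta, \tag{3.4}
$$
*where $C_n$ is free of $\theta$, and for all large $n$ the sum*
$$
H_n(\theta)=\sum_{i\le n:\,M_i>m_n}s_i(\theta)
$$
*has at most one nonzero term at each $\theta$. Consequently every AMLE is strongly consistent at every $\theta_0$.*

**PROOF.** Let $m_n$ be the largest $m\ge0$ with $\sum_{j\le m}h_j\le n^{1/6}$. Choose $Q_n\ge1$ with $nP(q_M>Q_n)\le n^{-2}$. Besides (3.1), require
$$
e^{h_m}Q_nR_m\le n^{-2}\quad\text{whenever }m_n<m.
$$
For each $m$ this involves only finitely many $n$.

*Large labels.* Condition on two observations $i\ne j$ having labels $m,m'>m_n$ and frequencies $q,q'\le Q_n$. If $s_i(\theta)$ and $s_j(\theta)$ are both positive for some $\theta$, then (3.2) gives
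$$
|q'Y_i-qY_j|\le Q_n(R_m+R_{m'})\le2n^{-2}.
$$
The density of $Y_i$ is at most 1 outside a set of probability at most $4R_m^2e^{h_m}\le4n^{-4}$. Conditioning on $Y_j$, we see that the displayed event has probability at most $20n^{-4}$. A union bound over pairs and the Borel–Cantelli lemma prove the assertion about $H_n$.

*Small labels.* The sets $\{m\}\times I_1\times I_2$, with $I_1,I_2$ arcs, form a class of finite VC dimension. By the inequality of Vapnik and Chervonenkis (1971), the probability that some count of the $(M_i,Y_i)$ over this class deviates from its mean by more than $n^{2/3}$ is at most a polynomial in $n$ times $e^{-cn^{1/3}}$. Thus, by (3.3), almost surely for large $n$ and any fixed $m_*$,
$$
0\le\sum_{i\le n:\,m_*<M_i\le m_n}s_i(\theta)\le nP(M>m_*)+n^{5/6}\quad\text{for all }\theta.
$$
Also $E[s(\theta);M>m_*]\le P(M>m_*)$. The terms with $M_i\le m_*$, and the terms from $Z_i$, involve finitely many outcomes and obey a uniform strong law. Letting $m_*\to\infty$ proves (3.4).

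*Consistency.* Let $\theta\notin V$. If $H_n(\theta)=0$, put $\theta'=\theta_0$. Otherwise let $q$ be the frequency of its nonzero term, and choose $\theta'\in\theta+q^{-1}\mathbb Z^2$ within $1/q$ of $\theta_0$. In both cases $H_n(\theta')\ge H_n(\theta)$. Since $\min_{m>m_n}q_m\to\infty$, we have $K(\theta')=o(1)$ uniformly. By (3.4),
$$
\sup_{\Theta\setminus V}\ell_n\le\sup_\Theta\ell_n-n\inf_{\Theta\setminus V}K+o(n). \qquad\square
$$

## 4. Applications to the number of comparison points

In this section labels are pairs $(l,q)$. The *level* $L$ satisfies $P(L\ge l)=1/l$ for $l\ge1$. Given $L=l$, the frequency is uniform on a finite set $\mathcal Q_l$ of pairwise coprime integers greater than $l$. The height $h_l\ge l$ depends only on the level.

Order the labels by level and take $A_{l,q}=\{0\}$. Choose the radii as in Theorem 3.1, with the further restriction $R_{l,q}\le1/(16\max\mathcal Q_l)$. Every AMLE is then strongly consistent at every parameter.

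Given $\theta_0$, put
$$
V_*=\{\theta:|\theta-\theta_0|<1/8\},\qquad B=\{\theta:|\theta-\theta_0|\ge1/4\},
$$
so that $\lambda(B)=3/4$. Say that $q\in\mathcal Q_l$ *matches* $(\theta,\theta')$ if $|q(\theta-\theta')|\le R_{l,q}$. By (3.2), an observation with label $(l,q)$ and $q\theta\in C$ satisfies
$$
s(\theta)=h_l,\qquad s(\theta')=0\ \text{ unless $q$ matches }(\theta,\theta'). \tag{4.1}
$$

### 4.1 *A fixed number of comparison points*

**LEMMA 4.1.** (i) *At most one $q\in\mathcal Q_l$ matches a given pair in $B\times V_*$.*

(ii) *The envelope of any $j$ maps from $\mathbb T\setminus V_*$ to $V_*$ satisfies*
$$
P(D\ge h_l-3\mid L=l)\ge\tfrac38\,(1-j/\#\mathcal Q_l).
$$

**PROOF.** (i) Suppose that distinct $q,q'$ both match $(\theta,\theta')$. There are integers $a,b$ with $aq+bq'=1$, $|a|\le q'$ and $|b|\le q$. Hence $|\theta-\theta'|\le q'R_{l,q}+qR_{l,q'}\le1/8$, which is impossible on $B\times V_*$.

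(ii) Let $B_q$ consist of those $\theta\in B$ for which $q$ matches none of the $j$ pairs $(\theta,\varphi_i(\theta))$. Let $E_q$ be the union of the cells for label $(l,q)$ that meet $qB_q$. If the observation has this label and $Y\in E_q$, then $D\ge h_l-3$ by (4.1).

The measurable set $\{\theta:q\theta\in E_q\}$ contains $B_q$ and has measure $\lambda(E_q)$. By (i), these sets cover each point of $B$ at least $\#\mathcal Q_l-j$ times. Thus $\sum_q\lambda(E_q)\ge\frac34(\#\mathcal Q_l-j)$. The density of $Y$ is at least $1/2$, and the claim follows. □

**THEOREM 4.1.** *For every $k\ge1$ there is a regular family of decreasing densities, indexed by $\mathbb T$, in which every AMLE is strongly consistent, $W_k$ holds at every parameter, and $W_{k-1}$ holds at none.*

**PROOF.** Let $r_1,\dots,r_k$ be distinct primes. Take $\mathcal Q_l=\{r_1^l,\dots,r_k^l\}$ and $h_l=l$.

Given $V$, let $c=\inf_{\mathbb T\setminus V}K$. Choose $l_0$ so that all points within $2^{-l_0}$ of $\theta_0$ lie in $V$ and have $K\le c/2$. Let $\varphi_j(\theta)$ be a point of $\theta+r_j^{-l_0}\mathbb Z^2$ nearest to $\theta_0$. For large $n$, the nonzero term of $H_n(\theta)$, if there is one, has frequency $r_j^l$ for some $j$ and some $l\ge l_0$. That term is unchanged by $\varphi_j$. Hence (3.4) gives $\Delta_n\le-cn/2+o(n)$, and $W_k$ holds.

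Suppose $k\ge2$. By Lemma 4.1, any $k-1$ maps into $V_*$ have $P(D\ge l-3\mid L=l)\ge3/(8k)$. Since $EL=\infty$, we get $ED^+=\infty$, and Lemma 2.1 excludes $W_{k-1}$.

Suppose $k=1$. The equation $q\theta=Y$ always has a solution in $B$, while $P(s(\theta_0)>0\mid L=l)\le1/l$ by (3.3). Again $ED^+=\infty$, now for $\varphi\equiv\theta_0$, so $W_0$ fails. □

**REMARK.** The case $k=2$ contradicts Theorem 2.1 of Wang (1985) when its comparison map is nonrandom. The case $k=1$ shows that her method already improves on comparison with $\theta_0$ in regular parametric problems, where she expected it to be unnecessary. By Lemma 3.1, neither example has a regular analogue on an interval or a circle.

### 4.2 *Comparison points that depend on the data*

We now allow the competitor to be an average of likelihoods, with weights that use almost the whole sample.

**THEOREM 4.2.** *For every real sequence $(a_n)$ there is a regular family of decreasing densities, indexed by $\mathbb T$, with the following properties at every $\theta_0$.*

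(i) *Every AMLE is strongly consistent, but $W_k$ fails for all $k$.*

(ii) *Let $\pi_n(\cdot\mid\theta,X_1,\dots,X_{n-1})$ be any Borel probability kernels concentrated on $V_*$. Almost surely, for infinitely many $n$ there is a $\theta\in B$ with*
$$
\ell_n(\theta)\ge a_n+\log\int e^{\ell_n(\theta')}\,\pi_n(d\theta'\mid\theta,X_1,\dots,X_{n-1}). \tag{4.2}
$$

**PROOF.** We may assume that $a_n$ is nonnegative and nondecreasing. Set $h_0=0$ and
$$
h_l=lh_{l-1}+3l+a_l+2.
$$
Let $\mathcal Q_l$ consist of $\lceil e^{h_l}\rceil$ primes greater than $l$. Part (i) follows from Theorem 3.1, Lemma 4.1(ii) and Lemma 2.1.

For (ii), let $(L_n,q^{(n)})$ be the label of $X_n$. On an enlarged probability space, choose $\theta_n^*$ uniformly among the solutions of $q^{(n)}\theta=Y_n$. Given the past and $L_n=l$, the pair $(q^{(n)},\theta_n^*)$ has density at least $1/2$ with respect to the uniform law on $\mathcal Q_l\times\mathbb T$.

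Suppress the past observations in $\pi_n$, and put
$$
u_{n,l}(q,\theta)=\pi_n(\{\theta':q\text{ matches }(\theta,\theta')\}\mid\theta).
$$
For $\theta\in B$, Lemma 4.1(i) gives $\sum_{q\in\mathcal Q_l}u_{n,l}(q,\theta)\le1$. So $u_{n,l}(q,\theta)\le2e^{-h_l}$ for at least half of the frequencies.

Let $L_n^*=\max_{i\le n}L_i$, with $L_0^*=0$, and define
$$
E_n=\big\{L_n\ge n+L_{n-1}^*,\ \ \theta_n^*\in B,\ \ u_{n,L_n}(q^{(n)},\theta_n^*)\le2e^{-h_{L_n}}\big\}.
$$
The conditional probability of $E_n$ given the past is at least $\frac3{16}(n+L^*_{n-1})^{-1}$.

The series $\sum(n+L^*_{n-1})^{-1}$ diverges whenever $L_n^*\le n$ infinitely often. This has positive probability, since $P(L_n^*\le n)\ge e^{-1}$ for all $n$. Divergence is a tail event, so it is almost sure. By Lévy's lemma, $E_n$ occurs infinitely often almost surely.

On $E_n$, write $l=L_n$. Then $l\ge n$, and all earlier levels are below $l$. The terms of the log likelihood other than $s_n$ therefore vary by at most $3l+lh_{l-1}$ in total. By (4.1),
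$$
\int e^{\ell_n(\theta')-\ell_n(\theta_n^*)}\,\pi_n(d\theta'\mid\theta_n^*)
\le e^{3l+lh_{l-1}-h_l}\big(1+e^{h_l}\cdot2e^{-h_l}\big)=3e^{-a_l-2}\le e^{-a_n}.
$$
This is (4.2). □

**COROLLARY 4.1.** *For any positive integers $N_n$, the family can be chosen so that the following holds. Assign to each $\theta$ a list of $N_n$ points of $V_*$, as a Borel function of $\theta,X_1,\dots,X_{n-1}$. Almost surely, for infinitely many $n$, some $\theta\in B$ has likelihood at least $e^n$ times that of every point on its list.*

**PROOF.** Take $a_n=n+\log N_n$, and let $\pi_n$ be uniform on the list. □

**REMARK.** The family must depend on $(a_n)$. In a fixed standard family, some finite set $F_n\subset V$ attains $\sup_V\ell_n$ to within 1 with probability at least $1-n^{-2}$. If the MLE is strongly consistent, the uniform law on $F_n$ makes (4.2) eventually impossible for $a_n=2+\log\#F_n$. Nor can the kernel be allowed to see $X_n$, since it could then sit at the maximizer.

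## 5. Applications to estimators based on pooled data

The *product* of two families on the same $\Theta$ is the family in which one observes an independent pair, one member from each. A product of standard families is standard. Wald's integrability condition passes to products because log likelihoods add. Wang's condition need not, because the factors may require different maps.

### 5.1 *Two regular families*

**THEOREM 5.1.** *There are two regular families of decreasing densities, indexed by $\mathbb T$, that both satisfy $W_1$ everywhere and whose product has the following property. Under every $\theta_0$, every AMLE almost surely has all points of $\mathbb T$ as cluster points.*

**PROOF.** Use the construction of Section 3 twice, with labels $l\ge1$, probabilities $2^{-l}$, and heights $h_l=2^{l+1}(h_{l-1}+4)$, where $h_0=0$. Both families obey (3.1).

- The first has $q_l=2^l$, $A_l=\{0\}$ and $R_l\le3^{-l}/8$. Let $\rho_l$ be its inner radius in (3.2).
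- The second has $q_l'=3^l$ and $R_l'\le2^{-l}/8$. Its set $A_l'$ is a finite $\rho_l$-net in the square $\{|t|\le2^{-l}/8\}$.

In the first family, a shift in $2^{-l_0}\mathbb Z^2$ carries any $\theta$ into a given $V$ when $l_0$ is large. It changes the log likelihood of one observation by at most $3+h_{l_0}$. Theorem 2.1 gives $W_1$. Shifts in $3^{-l_0}\mathbb Z^2$ do the same for the second family.

Now take $n=2^l$. With probability tending to $e^{-4}$, each of the two samples contains exactly one label $l$ and no larger label. Condition on this event. Let $Y,Y'$ and $s,s'$ belong to these two observations, and write $q=2^l$, $q'=3^l$.

The equation $q\theta=Y$ has $q^2$ solutions. Since $q$ and $q'$ are coprime, multiplication by $q'$ sends them to points at mutual distance at least $1/q$. Fix an open square $O\subset\mathbb T$. For large $l$ it contains at least $\lambda(O)q^2/2$ solutions. As $Y'$ has density at least $1/2$, there is probability at least $\lambda(O)/64$ that some solution $\theta^*\in O$ satisfies
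$$
|q'\theta^*-Y'|\le1/(8q).
$$

Suppose this happens. Moving $\theta^*$ by at most $\rho_l/q'$ gives a point with $q'\theta-Y'\in A_l'$ and $|q\theta-Y|\le\rho_l$. At that point $s+s'=2h_l$.

Conversely, suppose $s(\theta)>0$ and $s'(\theta)>0$. Then $\theta$ is within $R_l/q$ of a solution $\theta^\circ$, and
$$
|q'\theta^\circ-Y'|\le q'R_l/q+R_l'+1/(8q)\le3/(8q).
$$
This forces $\theta^\circ=\theta^*$. Hence $s+s'\le h_l$ at every point farther than $2^{-l}$ from $\theta^*$.

The remaining terms of the pooled log likelihood vary by at most $2n(3+h_{l-1})=h_l-2n$. Every point farther than $2^{-l}$ from $\theta^*$ thus falls short of the maximum by at least $2n$.

The events just used have probabilities bounded away from zero, and each is symmetric in the first $2^l$ pairs. By the Hewitt–Savage law, infinitely many of them occur almost surely. Every AMLE then has a cluster point in $\overline O$. Let $O$ run through a countable base. □

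### 5.2 *Arbitrary standard families*

This fragility is present whenever comparison with $\theta_0$ fails.

**THEOREM 5.2.** *Let $\mathscr P$ be a standard family on a space $\Theta$ without isolated points, and fix $\theta_0$.*

(i) *If $W_0$ fails at $\theta_0$, there is a standard family $\mathscr P'$ on $\Theta$, satisfying $W_1$ everywhere, such that every AMLE in the product almost surely fails to converge to $\theta_0$.*

(ii) *If $W_0$ holds at $\theta_0$ and $E\inf_\Theta\ell_1>-\infty$, then the product of $\mathscr P$ with any standard family satisfying $W_1$ at $\theta_0$ again satisfies $W_1$ there.*

**PROOF.** Throughout, $\ell_n$ refers to $\mathscr P$. For (ii), use the map that Theorem 2.1(b) supplies for the second family. The first family adds at most $\sup_{\Theta\setminus V}\ell_1-\inf_\Theta\ell_1$ to its envelope, and this is integrable.

For (i), Theorem 2.1 and Lemma 2.1 give a compact set $B\not\ni\theta_0$ with
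$$
\limsup_n n^{-1}\sup_B\ell_n=\infty\quad\text{almost surely}. \tag{5.1}
$$
Scale the metric $d$ so that $d\le1$.

*Choice of constants.* Start with $h_0=\rho_0=N_0=1$. At stage $l\ge1$, put $p_l=2^{-l-1}/N_{l-1}$, and take a finite $\rho_{l-1}/4$-net $F_l$ of $\Theta$. Choose in turn $n_l>N_{l-1}$, then $N_l\ge n_l$ and a finite $F_l'\subset B$, and then $h_l\ge h_{l-1}$ and $0<\eta_l\le\rho_{l-1}/4$. Do so in such a way that $(1-p_l)^{n_l}\le2^{-l}$ and each of the following has probability at least $1-2^{-l}$.

(A) $\max_{F_l}\ell_n\le n$ for all $n\ge n_l$.

(B) $\ell_n(a)>(h_{l-1}+5)n$ for some $n\in[n_l,N_l]$ and some $a\in F_l'$.

(C) For all $n\le N_l$, we have $\sup_\Theta\ell_n\le h_l$, and $\ell_n$ changes by at most 1 over distances at most $\eta_l$.

These choices are possible by the strong law, (5.1) and uniform continuity, respectively.

Take an integer $J_l\ge2^lN_l^2h_le^{h_l}$. For $a\in F_l\cup F_l'$ and $j\le J_l$, choose a point $a_j$ within $\eta_l/2$ of $a$. Since $\Theta$ has no isolated points, all these points can be taken distinct. Choose $0<\rho_l\le\eta_l/4$ so that their closed $2\rho_l$-balls are disjoint.

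For each $j$, let $s_{lj}:\Theta\to[0,h_l]$ be continuous, equal to $h_l$ on the closed $\rho_l$-balls about the points $a_j$, and zero outside their $2\rho_l$-balls. At each $\theta$, at most one $j$ has $s_{lj}(\theta)>0$.

*The second family.* Give outcome $(l,j)$ probability
$$
\frac{p_l\,e^{s_{lj}(\theta)}}{J_l\,c_l(\theta)},\qquad c_l(\theta)=J_l^{-1}\sum_je^{s_{lj}(\theta)}\in[1,2].
$$
Assign the remaining mass $p_0\ge1/2$ to outcomes $(0,i,\pm)$ of level zero, with probabilities $p_02^{-i-1}[1\pm d(\theta,t_i)/2]$, where $(t_i)_{i\ge1}$ is dense in $\Theta$. These outcomes identify $\theta$. Given the level, the Kullback–Leibler divergence between any two parameters is continuous and at most $1+\log2$, because $h_le^{h_l}/J_l\le1$. So $\mathscr P'$ is standard.

Any nonempty open set contains a closed ball of radius $\rho_{l_0-1}$ for some $l_0$. Given $\theta$, let $j_l$ be the index with $s_{lj_l}(\theta)>0$, or 1 if there is none. Every closed ball of radius $\rho_{l-1}$ contains the closed $\rho_l$-ball about $a_{j_l}$ for some $a\in F_l$. Nested balls therefore give a point $\theta'$ of the open set with
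$$
s_{lj}(\theta')\ge s_{lj}(\theta)\quad\text{for all }l\ge l_0\text{ and all }j.
$$
The map $\theta\mapsto\theta'$ has envelope at most $h_{l_0}+1$. By Theorem 2.1, $\mathscr P'$ satisfies $W_1$ everywhere.

*Failure of the pooled estimator.* In the second sample, each of the following has probability at least $1-2^{-l}$: level $l$ occurs by time $n_l$; no higher level occurs by time $N_l$; no outcome of level $l$ is repeated by time $N_l$. By the Borel–Cantelli lemma, these events and (A)–(C) hold for all large $l$ almost surely.

Take $n$ and $a$ from (B). The pooled log likelihood is $\ell_n+S+r$, where $S\in[0,h_l]$ is the sum of the observed functions $s_{lj}$, and $r$ varies by at most $n(h_{l-1}+1)$. For an observed outcome $(l,j)$,
$$
(\ell_n+S)(a_j)\ge(h_{l-1}+5)n-1+h_l.
$$
If $d(\theta,B)>\eta_l$, then either $S(\theta)=0$ or $\theta$ is within $\eta_l$ of $F_l$. In both cases (A) and (C) give $(\ell_n+S)(\theta)\le n+1+h_l$. Such a point falls short of the pooled maximum by at least $3n-2\ge n$. Since $\eta_l\to0$, every AMLE has a cluster point in $B$. □

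## 6. Conclusion

For standard families, Wang's method succeeds exactly when distant parameters can be moved into each neighborhood of the truth with an integrable loss of log likelihood. Consistency is strictly weaker, and no universal bound on the number of comparison points closes the gap. When $\Theta$ has no isolated points and the log likelihood ratio has an integrable lower bound, $W_0$ is exactly the condition under which consistency survives pooling with every standard family satisfying $W_1$.

Wang's sufficient conditions and their applications are unaffected by the examples. The characterizations in Theorems 2.1 and 5.2 use Assumptions 1–3, and we have not extended them to densities that vanish or are only semicontinuous in the parameter.
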